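# Beyond Lower Bounds: Finite and Quasi-Polynomial Global Convergence for Static Spectral Risk Measures in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When poor outcomes are costly, a policy is better judged by a Spectral Risk Measure (SRM) of its return than by the mean. The QR-SRM algorithm of Moghimi and Ku optimizes this objective by alternating between value iteration for a concave utility and an update of that utility. Its convergence theorem leaves two gaps: (1) the inner error is only shown to decay like $\gamma^k$, and (2) the outer iteration only yields a lower bound on the optimum. In this paper, we add a risk-neutral initialization and restarts, and strengthen both guarantees. For almost every finite Markov Decision Process and every bounded spectrum, the inner error decays like $(\varrho\gamma)^k$ with $\varrho<1$. If the spectrum is also continuous and positive, an exactly globally optimal policy is reached after finitely many iterations. For every bounded spectrum, an action gap and sufficiently smooth reward noise give a globally $\varepsilon$-optimal policy after a number of iterations that is quasi-polynomial in $1/\varepsilon$. We also show that the finite result fails without continuity and that the quasi-polynomial bound cannot be made polynomial.

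## 1. Introduction

Reinforcement Learning (RL) usually ranks policies by their expected return, which hides how bad the bad episodes are. Spectral Risk Measures (Acerbi, 2002) give more weight to low quantiles, as prescribed by a spectrum $\phi$. They include the Conditional Value-at-Risk (CVaR) and its mixtures.

Distributional RL (Bellemare et al., 2023) supplies the quantiles that such an objective needs. Moghimi & Ku (2025a) use it in QR-SRM, which alternates between two steps. The inner step maximizes the expectation of a concave utility $h$ of the return. The outer step rebuilds $h$ from the resulting return distribution. Their Theorem 4.1 bounds the inner error after $k$ sweeps by $\phi(0)\gamma^{k+1}G_{\mathrm{MAX}}$ at the initial state. It also shows that, with exact inner solutions, the outer values increase and bound the optimum from below. Stronger guarantees for the outer step are left open.

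The difficulty is that the outer problem is non-convex and infinite-dimensional. Even in a finite Markov Decision Process (MDP), the policy makes infinitely many history-dependent decisions, and they are all coupled through $h$. We show that few of these decisions depend on risk. After $t$ steps, the final return is confined to an interval of length $\gamma^tG_{\mathrm{MAX}}$. Giving up expected reward pays only if the slope of $h$ falls by a fixed factor across this interval, and a monotone slope can do so in only a few places.

Our contributions are the following:

- We prove an inner convergence rate strictly better than $\gamma$, uniformly in $h$, for almost every finite MDP. This includes non-smooth objectives such as CVaR.
- For continuous positive spectra and almost every finite MDP, we prove that every optimal policy is risk-neutral after an explicit time. The inner problems of the alternation are then solved exactly in finitely many sweeps, and restarts find the global optimum in finitely many rounds.
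- For every bounded spectrum, we prove global convergence in quasi-polynomially many rounds under an action gap and smooth reward noise. A superpolynomial lower bound holds in the same setting.

## 2. Related Works

For CVaR, Bäuerle & Ott (2011) reduce the outer problem to a search over one threshold; see also Bellemare et al. (2023) and Muni et al. (2026). Bäuerle & Rieder (2014) solve expected-utility problems by state augmentation, and Pires et al. (2025) develop distributional dynamic programming on augmented states, with rate $\gamma^k$.

For general SRMs, Bäuerle & Glauner (2021) obtain a global guarantee by making $h$ piecewise linear on a grid. Their error bound is proportional to the mesh, which leaves a non-convex problem in order $1/\varepsilon$ variables. Moghimi & Ku (2025a; 2025b) replace this search with a closed-form update and give up the global guarantee. In contrast, our search space is either a finite set that does not depend on $\varepsilon$, or a set described by $\operatorname{polylog}(1/\varepsilon)$ bits.

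The closest structural results concern a fixed smooth utility. Jaquette (1976) proves that exponential utility admits an ultimately stationary optimal policy, a property revisited by Bäuerle et al. (2026). Hau et al. (2023) approximate the entropic problem by switching to a risk-neutral policy after a finite time. Moghimi et al. (2026) extend this scheme to general discounting, and prove asymptotic risk-neutrality for twice continuously differentiable utilities with positive derivative. We borrow the risk-neutral initialization from these two works. Their guarantees do not cover SRMs, where $h$ depends on the unknown optimal policy and need not be differentiable.

Several of our tools are classical: action gaps and turnpikes (Shapiro, 1968; Farahmand, 2011), smoothing by infinite convolution (Jessen & Wintner, 1935), polynomials on geometric meshes (Gui & Babuška, 1986), and enumeration by description length (Levin, 1973).

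## 3. Preliminary Studies

### 3.1. Spectral Risk Measures

All returns lie in $[0,B]$, where $B=G_{\mathrm{MAX}}$. A spectrum is a bounded, non-increasing, left-continuous function $\phi:[0,1]\to\mathbb R_+$ with integral one. For a cumulative distribution function (CDF) $F$, let
$$\operatorname{SRM}(F)=\int_0^1F^{-1}(u)\phi(u)\,du,\qquad \omega:=\phi(0)-\phi(1).$$

A *utility* is a function $h(z)=h(0)+\int_0^zw$ whose slope $w:[0,B]\to\mathbb R_+$ is non-increasing. We write $\mathcal H_\phi$ for the utilities with $\phi(1)\le w\le\phi(0)$. The outer step uses
$$h_F(z)=\operatorname{SRM}(F)+\int_0^B\phi(F(y))\big(F(y)-\mathbf 1\{z\le y\}\big)\,dy, \tag{1}$$
which lies in $\mathcal H_\phi$ and has slope $w=\phi\circ F$. For every CDF $F'$,
$$0\le \operatorname{SRM}(F')-\int h_F\,dF'\le\omega\|F-F'\|_1. \tag{2}$$
Appendix A proves this. Equation 1 is the closed form of Pichler (2015) used in QR-SRM, up to a choice among maximizers. In particular, we keep the slope $\phi(1)$ above the support of $F$ instead of setting it to zero.

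### 3.2. Markov Decision Process

The MDP $(\mathcal X,\mathcal A,\mathcal R,\mathcal P,\gamma,x_0)$ has a standard Borel state space, a finite action space, and $\gamma\in(0,1)$. Rewards lie in $[0,(1-\gamma)B]$. Given $(x,a)$, the reward $R\sim\mathcal R(x,a)$ and the next state $X'\sim\mathcal P(x,a)$ are independent. The MDP is *finite* if $\mathcal X$ and all reward supports are finite. In that case, an *outcome* of $(x,a)$ is a value of $(R,X')$ with positive probability.

Policies may be randomized and history-dependent, and $\mathcal F_t$ denotes the history up to $X_t$. The return $G=\sum_t\gamma^tR_t$ has CDF $F^\pi$ under $\pi$. We write $\operatorname{SRM}(\pi)=\operatorname{SRM}(F^\pi)$ and $\mathrm{OPT}=\sup_\pi\operatorname{SRM}(\pi)$. A policy is *$h$-optimal* if it maximizes $\mathbb E^\pi[h(G)]$. By Equation 2, an SRM-optimal policy $\pi$ is $h_{F^\pi}$-optimal.

The augmented state is $Y_t=(X_t,S_t,\gamma^t)$, where $S_t=\sum_{j<t}\gamma^jR_j$. We consider states $y=(x,s,c)$ with $0\le s<s+cB\le B$. The *window* at time $t$ is
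$$W_t=[S_t,\;S_t+\gamma^tB].$$
The windows are nested and all contain $G$.

Let $\pi^\circ$ be a deterministic stationary policy that maximizes the expected return from every state, with value functions $v^\circ$ and $q^\circ$. Its return from $x$ is $G^\circ(x)$, with CDF $F^\circ_x$. We write $\Pi_T$ for the policies that almost surely follow $\pi^\circ$ at all times $t\ge T$.

### 3.3. Distributional RL

For a fixed utility $h$, a sweep of the inner optimization is
$$\mathrm a_k(y)\in\arg\max_a\mathbb E\big[h(s+cG_k(y,a))\big],\qquad G_{k+1}(y,a)\stackrel{\mathcal D}=R+\gamma G_k\big(Y',\mathrm a_k(Y')\big),$$
where $Y'=(X',s+cR,\gamma c)$ and ties are broken in a fixed order. As in the theorem of Moghimi & Ku (2025a), distributions are represented exactly.

They start from $G_0=0$. We start from $G_0(y,a)\stackrel{\mathcal D}=R+\gamma G^\circ(X')$, which is computed once on the original state space and serves every $h$.

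Let $\pi_{k,h}$ play $\mathrm a_{k-t}(Y_t)$ at times $t\le k$ and follow $\pi^\circ$ afterwards. Its return is $G_k(Y_0,\mathrm a_k(Y_0))$, so the sweeps also evaluate it. The inner error is
$$e_k(h)=\max_\pi\mathbb E^\pi[h(G)]-\mathbb E^{\pi_{k,h}}[h(G)].$$
The greedy policy that uses $\mathrm a_k$ at all times, which is the one analyzed by Moghimi & Ku, has no larger error (Appendix C).

## 4. The Model

By the *plain alternation* we mean the QR-SRM iteration $\pi\mapsto\pi_{k,h_{F^\pi}}$, started at $\pi^\circ$. Algorithm 1 adds one restart per round, taken from a list of seed distributions.

To define the seeds, fix a prefix-free binary code for the functions on $[0,1)$ that are polynomial on each of finitely many intervals $[a,a+\ell)$, with rational data. A codeword lists the endpoints and the coefficients in the local variable $(z-a)/\ell$. Its length is proportional to the total bit size of these numbers.

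Delete the leading 1 from the binary expansion of $l$. If the remaining $k_l=\lfloor\log_2l\rfloor$ digits begin with a codeword, let $f_l$ be the function it describes. Otherwise let $f_l=0$. The seed $\hat F_l(z)$ is $\sup_{y\le z}f_l(y/B)$ clipped to $[0,1]$, with $\hat F_l(B)=1$. A codeword of length at most $n$ thus occurs in some round $l\in[2^n,2^{n+1})$, where $k_l=n$.

> **Algorithm 1: QR-SRM with Restarts**
>
> **Input:** $\pi_0=\pi^\circ$
>
> **for** $l=1,2,\dots$ **do**
>
> **Step 1:** Set $h=h_{F^{\pi_{l-1}}}$ and $\tilde h=h_{\hat F_l}$ by Equation 1.
>
> **Step 2:** Run $k_l$ sweeps for each, giving $\pi_{k_l,h}$ and $\pi_{k_l,\tilde h}$.
>
> **Step 3:** Let $\pi_l$ be the one with the larger SRM.

The analysis uses the following conditions. The algorithm does not need to know any of their constants.

- **(Gap)** For some $\Delta\in(0,B]$, $q^\circ(x,a)\le v^\circ(x)-\Delta$ for all $x$ and all $a\ne\pi^\circ(x)$.
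- **(N1)** $\phi(1)>0$, and $\mathbb E|R-\tilde R|\ge\sigma>0$ for all $(x,a)$, where $R,\tilde R\sim\mathcal R(x,a)$ are independent.
- **(N2)** The MDP is finite, and the pairs $(x,a)$ with a single outcome form no cycle. At every other pair, $R+\gamma\underline v(X')$ is not constant. Here $\underline v$ is the best guaranteed return, the unique solution of $\underline v(x)=\max_a\min_{\text{outcomes }(r,x')}[r+\gamma\underline v(x')]$.
- **(S1)** For some $\Lambda$ and $\nu>1$, each $\mathcal R(x,\pi^\circ(x))$ has a smooth density $f$ on $\mathbb R$ with $\|f^{(j-1)}\|_\infty\le\Lambda^j(j!)^\nu$ for all $j\ge1$.
- **(S2)** Each $\mathcal R(x,\pi^\circ(x))$ has a density whose total variation on $\mathbb R$ is at most $\Lambda$.

The standard bump density satisfies (S1) with $\nu=2$, and uniform noise satisfies (S2). Our main theorem is proved in Appendices C and D.

**Theorem 4.1.** *Let $\phi$ be a spectrum, and let $\pi_l$ be the policies of Algorithm 1.*

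**(a)** *In every MDP, $e_k(h)\le\frac14\omega B\gamma^{k+1}$ for all $h\in\mathcal H_\phi$. The sequence $\operatorname{SRM}(\pi_l)$ is non-decreasing and converges to $\mathrm{OPT}$.*

**(b)** *Under (N1) or (N2), there is an explicit $\varrho<1$ such that*
$$e_k(h)\le\tfrac12\,\omega B\,(\varrho\gamma)^{k+1}\qquad\text{for all }h\in\mathcal H_\phi\text{ and all }k.$$

**(c)** *Assume (Gap) and one of (N1), (N2). Let $\phi$ be continuous with $\phi(1)>0$. Then there is an explicit $T<\infty$ such that every SRM-optimal policy lies in $\Pi_T$, and the plain alternation with $k\ge T-1$ has zero inner error in every round. If the MDP is finite, this alternation reaches an $h_{F^\pi}$-optimal policy $\pi$ in finitely many rounds, and Algorithm 1 satisfies*
$$\operatorname{SRM}(\pi_l)=\mathrm{OPT}\qquad\text{for all sufficiently large }l.$$

**(d)** *Assume (Gap) and let $\varepsilon\in(0,\frac12]$. Then $\operatorname{SRM}(\pi_l)\ge\mathrm{OPT}-\varepsilon B$ whenever*
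$$\log l\ge C\log^{\nu+3}\frac{\phi(0)}\varepsilon\ \ \text{under (S1)},\qquad \log l\ge\exp\Big(C\sqrt{\log\tfrac{\phi(0)}\varepsilon}\Big)\ \ \text{under (S2)}.$$
*The constant $C$ depends only on $\gamma$, $B/\Delta$, $B\Lambda$ and $\nu$.*

Part (a) is elementary and gives a direct comparison with Moghimi & Ku (2025a). The constant is smaller, monotonicity holds with finitely many sweeps, and the limit is the optimum. From a state $(x,s,c)$, the inner bounds are multiplied by $c$, as one sees by applying them to $z\mapsto h(s+cz)/c$. The main results are (b), (c) and (d).

The constants are as follows. Under (N1), put $\beta=\sigma\phi(1)/(2B\phi(0))$. Under (N2), $\beta$ is given in Lemma B.3 and does not depend on $\phi$. For (c), choose $\zeta\in(0,1]$ such that $\phi(u)\le(1+2\Delta/B)\phi(u')$ whenever $|u-u'|\le\zeta$. Then
$$m=\Big\lceil\frac{\log(4/\beta)}{\log(1/\gamma)}\Big\rceil,\qquad\varrho=(1-\beta/2)^{1/m},\qquad T=\Big\lceil\frac{\log(2/\zeta)}{\log(1/\varrho)}\Big\rceil. \tag{3}$$
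Under (N1), $T$ is therefore polynomial in $B/\sigma$, $\phi(0)/\phi(1)$, $1/(1-\gamma)$ and $\log(1/\zeta)$, with no dependence on the number of states. For the exponential spectrum $\phi(u)\propto e^{-\lambda u}$, one can take $\zeta=\min\{1,\Delta/(\lambda B)\}$.

The next two propositions, proved in Appendix E, show that (Gap) and (N2) are generic and that (d) cannot be made polynomial.

**Proposition 4.2.** *Let $\mathcal X$ be finite, and add a constant $u(x,a)\in[0,1]$ to each reward, enlarging $B$ accordingly. For all $u$ outside finitely many hyperplanes, (Gap) holds. If the MDP is finite and its single-outcome pairs form no cycle, the same is true of (N2).*

In particular, with at least two states, Lebesgue-almost every transition table and reward table satisfy both conditions. This is what we mean by almost every finite MDP.

**Proposition 4.3.** *Consider deterministic methods that, in each round, choose a utility $h$ based on earlier answers and receive the return distribution of an $h$-optimal policy. There are a spectrum and fixed constants $\gamma,B,\Delta,\Lambda,\nu$ for which no such method is guaranteed to receive an $\varepsilon$-optimal distribution within $\operatorname{poly}(1/\varepsilon)$ rounds on all MDPs satisfying (Gap) and (S1).*

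## 5. Intermediate Risk Preferences

Theorem 4.1 rests on two facts about optimal behavior at later times, both proved in Appendix B. The first says that risk aversion affects decisions only near a few return levels.

**Theorem 5.1.** *Assume (Gap), and let $h$ be a utility with $w(B)>0$. There is a set $\mathcal K\subset[0,B]$ with $0\in\mathcal K$ and*
$$|\mathcal K|\le1+\frac B\Delta\log\frac{w(0)}{w(B)}$$
*such that every $h$-optimal policy follows $\pi^\circ$ from time $\tau=\inf\{t:W_t\cap\mathcal K=\emptyset\}$ on.*

*Suppose also that each $F_x^\circ$ is smooth, with $\sup_x\|(F_x^\circ)^{(j)}\|_\infty\le M_j<\infty$ for all $j\ge1$. Then the return CDF $F$ of every $h$-optimal policy is smooth on $[0,B]\setminus\mathcal K$, and*
$$|F^{(j)}(z)|\le M_j\Big(\frac B{\gamma\operatorname{dist}(z,\mathcal K)}\Big)^j. \tag{4}$$

Equation 4 gives nearly optimal return distributions a short description, which leads to part (d). The second fact says that an optimal policy cannot keep its window near any fixed level.

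**Theorem 5.2.** *Assume either (N1) with $h\in\mathcal H_\phi$, or (N2) with any utility $h$ such that $w(B)>0$. For every $h$-optimal policy, every $t$, and every closed interval $I$ of length at most $\gamma^tB$,*
$$\mathbb P(W_t\cap I\ne\emptyset)\le2\varrho^t.$$

The outer step links these facts. By Theorem 5.2, an optimal return distribution $F$ has little mass in any short interval. If $\phi$ is continuous and positive, the next slope $\phi\circ F$ is then nearly constant on every short interval. The next policy is therefore risk-neutral after a deterministic time, which leads to part (c). The following example shows that any jump in $\phi$ can destroy this conclusion.

**Example 1.** Suppose that $\kappa=\phi(\alpha)-\phi(\alpha+)>0$ for some $\alpha\in(0,1)$. Take one state, $\gamma=0.9$ and $B=10$. Action $a^\circ$ pays $0$ or $1$, and action $a'$ pays $\frac14-\Delta$ or $\frac34-\Delta$, with equal probabilities and $0<\Delta\le0.05$. Both (Gap) and (N2) hold.

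The return $G^\circ$ has support $[0,10]$. It has no atoms, by Theorem 5.2 with $h(z)=z$. Full support gives
$$p_0=\inf_{b\in[4,6]}\mathbb P\big(b-0.9G^\circ\in[\tfrac14,\tfrac34]\big)>0.$$
Choose $\Delta<\kappa p_0/(8\phi(0))$. We claim that no deterministic policy in any $\Pi_T$ is SRM-optimal, so that Algorithm 1 never attains $\mathrm{OPT}$.

Let $\pi\in\Pi_T$ be deterministic, with CDF $F$. From a history at time $t\le T$, take the union of the interiors of the reachable windows $W_T$, rescaled by $z\mapsto(z-S_t)/\gamma^t$. By backward induction, this union is an open interval containing $(2.5,7)$. Indeed, the two possible rewards satisfy $0\le r_1\le0.25$ and $0.7\le r_2\le1$, so the intervals $r_i+(2.25,6.3)$ overlap and cover $(2.5,7)$.

Thus $F$ is continuous and strictly increasing on its support, and $q=F^{-1}(\alpha)$ is interior to a reachable window $W_T$. The slope of $h_F$ drops by $\kappa$ at $q$, so $h_F(z)-\kappa\min(z-q,0)$ is concave.

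In that window, $b=(q-s)/c$ lies in $(0,10)$. Under $a^\circ$, reward $0$ multiplies $b$ by $1/0.9$, and reward $1$ multiplies $10-b$ by $1/0.9$. Hence a state with $b\in[4,6]$ is reached with positive probability. Replace $a^\circ$ by $a'$ once at this state.

Changing the rewards $\{0,1\}$ to $\{\frac14,\frac34\}$ does not decrease the expectation of any concave function. It increases $\mathbb E\min(R-y,0)$ by $\frac18$ for $y\in[\frac14,\frac34]$. After subtracting $\Delta$, the conditional gain in $h_F$ is at least $c(\kappa p_0/8-\phi(0)\Delta)>0$. So $\pi$ is not $h_F$-optimal, and therefore not SRM-optimal.

## 6. Conclusion

We strengthened both halves of the convergence theorem for QR-SRM. In almost every finite MDP, the inner rate beats the discount factor, and for continuous positive spectra the global optimum is reached in finitely many rounds. With an action gap and smooth reward noise, every bounded spectrum can be optimized globally in quasi-polynomially many rounds.

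Several limitations remain. i) We analyze exact distributional dynamic programming with an exact risk-neutral initialization, without sampling or function approximation. ii) The constants can be very large, and we give no bound on the round in which part (c) attains the optimum. iii) Conditions (N1) and (N2) exclude terminal states with a constant reward. iv) We do not determine the best exponent of the logarithm in part (d).

## Impact Statement

This work is theoretical. It identifies conditions under which a risk-sensitive planner reaches its stated objective, and these conditions should be checked before the guarantees are used in an application.

## A. Property of the Closed-form Solution

Let $g(u)=\int_0^u\phi$. Since $F^{-1}(u)=\int_0^B\mathbf 1\{F(y)<u\}\,dy$, Fubini's theorem gives $\operatorname{SRM}(F)=\int_0^B(1-g(F(y)))\,dy$. Therefore
$$\operatorname{SRM}(F')-\int h_F\,dF'=\int_0^B\int_{F(y)}^{F'(y)}\big(\phi(F(y))-\phi(u)\big)\,du\,dy.$$
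The inner integral lies in $[0,\omega|F'(y)-F(y)|]$ because $\phi$ is non-increasing. This proves Equation 2.

Moghimi & Ku use the objective $J(\pi,h)=\mathbb E^\pi[h(G)]+\int_0^1\hat h(\phi(u))\,du$, where $\hat h(p)=\inf_z(pz-h(z))$. Extend $h_F$ to $\mathbb R$ with slopes $\phi(0)$ and $\phi(1)$. For $p=\phi(u)$, the infimum is attained at $F^{-1}(u)$. The last term of $J$ is thus $\operatorname{SRM}(F)-\int h_F\,dF=0$. So $e_k(h_F)$ is the error in their objective, and $h_{F^\pi}$ solves their outer step.

## B. Proofs of Theorems 5.1 and 5.2

Fix a utility $h$. Let $V^*(y)$ be the supremum of $\mathbb E[h(s+cG)]$ over policies started at $x$, and let $V^\circ(y)=\mathbb E[h(s+cG^\circ(x))]$. Define
$$(\mathcal LU)(y)=\max_a\mathbb E[U(Y')\mid y,a],\qquad Q^*(y,a)=\mathbb E[V^*(Y')\mid y,a].$$

We first recall the standard dynamic programming facts. If $h(s)\le U(y)\le h(s+cB)$, then $|U(Y_n)-h(G)|\le w(0)\gamma^nB$. Backward induction therefore gives $\mathcal L^nV^\circ\to V^*$ uniformly, so $V^*$ is measurable and $V^*=\mathcal LV^*$. Telescoping gives, for every policy,
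$$V^*(Y_t)-\mathbb E^\pi[h(G)\mid\mathcal F_t]=\sum_{j\ge t}\mathbb E^\pi\big[V^*(Y_j)-Q^*(Y_j,A_j)\mid\mathcal F_t\big]. \tag{5}$$
Hence a policy is $h$-optimal exactly when its actions maximize $Q^*$ almost surely. Such policies exist, and they satisfy $V^*(Y_t)=\mathbb E[h(G)\mid\mathcal F_t]$.

Let $\mu_h=-dw$, a non-negative measure on $(0,B)$.

**Lemma B.1.** *For every $y=(x,s,c)$,*
$$V^*(y)\le h(s+cv^\circ(x))\le V^\circ(y)+\tfrac14cB\,\mu_h\big((s,s+cB)\big).$$

*Proof.* The first inequality follows from Jensen's inequality and the monotonicity of $h$. For the second, let $\bar h$ be the chord of $h$ on $[a,b]=[s,s+cB]$. Then
$$0\le h(z)-\bar h(z)=\int_{(a,b)}\frac{(\min(z,u)-a)(b-\max(z,u))}{b-a}\,\mu_h(du)\le\frac{b-a}4\,\mu_h\big((a,b)\big).$$
Since $\bar h$ is affine and lies below $h$, we have $V^\circ(y)\ge\bar h(s+cv^\circ(x))$. The claim follows. ∎

Call $[a,b]$ *neutral* if $w(a)\le(1+2\Delta/B)w(b)$. Subintervals of a neutral interval are neutral.

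**Lemma B.2.** *Assume (Gap) and $w(B)>0$. Once its window is neutral, an $h$-optimal policy follows $\pi^\circ$ forever, almost surely.*

*Proof.* Let $[s,s+cB]$ be neutral, put $w_-=w(s+cB)>0$, and take $a\ne\pi^\circ(x)$. Jensen's inequality gives
$$Q^*(y,a)\le h(s+cq^\circ(x,a))\le h(s+cv^\circ(x))-c\Delta w_-.$$
Neutrality gives $\mu_h((s,s+cB))\le2\Delta w_-/B$. By Lemma B.1,
$$V^*(y)\ge V^\circ(y)\ge h(s+cv^\circ(x))-\tfrac12c\Delta w_->Q^*(y,a).$$
So $\pi^\circ(x)$ is the only maximizer of $Q^*(y,\cdot)$. All later windows are also neutral, and Equation 5 completes the proof. ∎

*Proof of Theorem 5.1.* The function
$$z\mapsto\Big\lfloor\frac{\log(w(z)/w(B))}{\log(1+2\Delta/B)}\Big\rfloor$$
is non-increasing and integer-valued. Let $\mathcal K$ consist of $0$ and its discontinuities in $[0,B]$. The size bound follows from $\log(1+2u)\ge u$ on $[0,1]$. The function is constant on any window that misses $\mathcal K$. Such a window is neutral, and Lemma B.2 gives the first claim.

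Now fix $z_0\in[0,B]\setminus\mathcal K$ and let $d=\operatorname{dist}(z_0,\mathcal K)\le B$. Let $n\ge1$ be the least integer with $\gamma^nB<d$, so that $\gamma^nB\ge\gamma d$. On $\{\tau>n\}$, the return is within $\gamma^nB$ of $\mathcal K$. Hence $\mathbb P(G\le z,\tau>n)$ is constant for $z$ near $z_0$. By the first claim,
$$\mathbb P(G\le z,\tau\le n)=\mathbb E\Big[\mathbf 1\{\tau\le n\}\,F^\circ_{X_\tau}\Big(\frac{z-S_\tau}{\gamma^\tau}\Big)\Big].$$
The bounds $M_j$ justify differentiating under the expectation. The $j$-th derivative is at most $M_j\gamma^{-nj}\le M_j(B/(\gamma d))^j$ in absolute value. ∎

**Lemma B.3.** *Under the assumptions of Theorem 5.2, there is $\beta\in(0,1]$, independent of $h$, such that every $h$-optimal policy satisfies*
$$\mathbb E\big[\,|G-z|\mid\mathcal F_t\big]\ge\beta\gamma^tB$$
*for all $t$ and all $\mathcal F_t$-measurable $z\in[0,B]$.*

*Proof under (N1).* For each fixed policy, $\mathbb E[h(s+cG)]$ increases in $s$ with slope at least $\phi(1)$. The same is then true of $V^*$.

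Condition on $\mathcal F_t$, $A_t$ and $X_{t+1}$. The reward $R_t$ still has law $\mathcal R(X_t,A_t)$. Let $\tilde R$ be an independent copy, and put $\psi(r)=V^*(X_{t+1},S_t+\gamma^tr,\gamma^{t+1})$. Since $\psi(R_t)=\mathbb E[h(G)\mid\mathcal F_{t+1}]$, we have, under this conditioning,
$$\phi(0)\,\mathbb E|G-z|\ge\mathbb E|h(G)-h(z)|\ge\mathbb E|\psi(R_t)-h(z)|\ge\tfrac12\mathbb E|\psi(R_t)-\psi(\tilde R)|\ge\tfrac12\phi(1)\gamma^t\sigma.$$
Averaging gives the claim with $\beta=\sigma\phi(1)/(2B\phi(0))$.

*Proof under (N2).* Let $p$ be the smallest outcome probability. Let $\theta_0>0$ be the smallest range (maximum minus minimum) of $R+\gamma\underline v(X')$ over pairs with several outcomes. Put $\theta=\gamma^{|\mathcal X|}\theta_0$, choose $n$ with $\gamma^nB\le\theta/4$, and set
$$\beta=\frac\theta{4B}\Big(\frac p{|\mathcal A|}\Big)^n.$$

Let $\pi$ be $h$-optimal, and fix a history of positive probability at time $t$. From there, let $\pi'$ always play a most likely action of $\pi$. These actions maximize $Q^*$. Put $U_j=S_j+\gamma^j\underline v(X_j)$, and note that $U_j\to G$. From any history that $\pi'$ reaches at time $j$, the following hold.

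1. *Some continuation under $\pi'$ has $G\le U_j$.* Always choose the outcome that minimizes $r+\gamma\underline v(x')$. Then $U$ never increases.
2. *Some continuation under $\pi'$ has $G\ge U_j$.* Otherwise $V^*(Y_j)=\mathbb E^{\pi'}[h(G)\mid\mathcal F_j]<h(U_j)$, because $h$ is strictly increasing. But the policy attaining the maximum in the equation for $\underline v$ guarantees $G\ge U_j$, a contradiction.

Since single-outcome pairs form no cycle, $\pi'$ meets a pair with several outcomes at some time $j<t+|\mathcal X|$. Two of these outcomes give values of $U_{j+1}$ that differ by at least $\gamma^t\theta$. Apply (1) after the lower one and (2) after the higher one. This gives two continuations whose returns differ by at least $\gamma^t\theta$.

One of the two returns is at distance at least $\gamma^t\theta/2$ from $z$. Under $\pi$, the first $n$ steps of that continuation have conditional probability at least $(p/|\mathcal A|)^n$. They force $|G-z|\ge\gamma^t\theta/2-\gamma^{t+n}B\ge\gamma^t\theta/4$. ∎

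*Proof of Theorem 5.2.* By Equation 3, $\gamma^m\le\beta/4$. Suppose that $j+m\le t$ and that $W_j$ meets $I$, and let $z=\min(W_j\cap I)$. Then $|G-z|\le\gamma^jB$. If $W_{j+m}$ also meets $I$, then
$$|G-z|\le|W_{j+m}|+|I|\le2\gamma^{j+m}B\le\tfrac12\beta\gamma^jB.$$
Lemma B.3 now gives $\mathbb P(W_{j+m}\cap I=\emptyset\mid\mathcal F_j)\ge\beta/2$. Since the windows are nested, iteration yields
$$\mathbb P(W_t\cap I\ne\emptyset)\le(1-\beta/2)^{\lfloor t/m\rfloor}\le2\varrho^t.\qquad∎$$

## C. Proof of Convergence for Inner Optimization

By induction, $\max_a\mathbb E[h(s+cG_k(y,a))]=(\mathcal L^{k+1}V^\circ)(y)$. This is backward induction with terminal value $V^\circ$. Thus $\pi_{k,h}$ maximizes $\mathbb E^\pi[h(G)]$ over $\Pi_{k+1}$.

Let $h\in\mathcal H_\phi$ and let $\pi$ be $h$-optimal. Following $\pi$ before time $k+1$ and $\pi^\circ$ afterwards is a policy in $\Pi_{k+1}$. Lemma B.1 and Fubini's theorem give
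$$e_k(h)\le\mathbb E^\pi\big[(V^*-V^\circ)(Y_{k+1})\big]\le\frac{\gamma^{k+1}B}4\int\mathbb P^\pi(z\in W_{k+1})\,\mu_h(dz). \tag{6}$$
The mass of $\mu_h$ is at most $\omega$, which proves the inner bound in (a).

If $w(B)>0$, Theorem 5.2 with $I=\{z\}$ bounds the probability by $2\varrho^{k+1}$, which proves (b). The case $w(B)=0$ arises only under (N2). There, apply the same argument to $h(z)+\lambda z$ with $\lambda>0$. This changes neither $\mu_h$ nor $\varrho$, and it changes the value of every policy by at most $\lambda B$. Letting $\lambda\to0$ proves (b).

Finally, consider the policy that always uses $\mathrm a_k$, and put $U=\mathcal L^kV^\circ$. Since $\mathcal LV^\circ\ge V^\circ$, we have $\mathcal LU\ge U$. Under this policy, $U(Y_t)$ is therefore a bounded submartingale converging to $h(G)$. The value of the policy is at least $\mathbb E[U(Y_1)]=(\mathcal L^{k+1}V^\circ)(Y_0)$, so its error is at most $e_k(h)$. ∎

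## D. Proof of Convergence for Outer Optimization

### D.1. Convergence to the optimum: part (a)

Let $h=h_{F^{\pi_{l-1}}}$. Since $\pi_{l-1}\in\Pi_{k_l+1}$, Equation 2 gives
$$\operatorname{SRM}(\pi_{k_l,h})\ge\mathbb E^{\pi_{k_l,h}}[h(G)]\ge\mathbb E^{\pi_{l-1}}[h(G)]=\operatorname{SRM}(\pi_{l-1}). \tag{7}$$
This proves monotonicity. For the restart, Equation 2 and the inner bound give, for every policy $\pi$,
$$\operatorname{SRM}(\pi_l)\ge\mathbb E^\pi[\tilde h(G)]-e_{k_l}(\tilde h)\ge\operatorname{SRM}(\pi)-\omega\|F^\pi-\hat F_l\|_1-\tfrac14\omega B\gamma^{k_l+1}. \tag{8}$$
The function $z\mapsto F^\pi(Bz)$ can be approximated from below in $L^1$ by rational step functions. Each of these occurs as $f_l$ for arbitrarily large $l$. Hence $\lim_l\operatorname{SRM}(\pi_l)\ge\operatorname{SRM}(\pi)$ for every $\pi$. ∎

### D.2. Finite convergence: part (c)

Call $F$ *diffuse* if $F(z+\gamma^TB)-F(z)\le\zeta$ for all $z$. We use two facts.

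1. If $\pi$ is $h$-optimal for some $h\in\mathcal H_\phi$, then $F^\pi$ is diffuse. This follows from Theorem 5.2, because $G\in W_T$ and $2\varrho^T\le\zeta$.
2. If $F$ is diffuse, the choice of $\zeta$ makes every window at time $T$ neutral for $h_F$. By Lemma B.2, every $h_F$-optimal policy then lies in $\Pi_T$. In particular, $e_k(h_F)=0$ for $k\ge T-1$.

An SRM-optimal policy $\pi$ is $h_{F^\pi}$-optimal, so these facts place it in $\Pi_T$. The policy $\pi^\circ$ is optimal for $h(z)=z$, which lies in $\mathcal H_\phi$. By induction, every iterate of the plain alternation has a diffuse return distribution, lies in $\Pi_T$, and is computed with zero inner error.

Now let the MDP be finite. The deterministic policies in $\Pi_T$ have a finite set $\mathcal V$ of SRM values. The values of the plain alternation lie in $\mathcal V$ and are non-decreasing, as in Equation 7. Some round therefore brings no increase. All terms of Equation 7 are then equal, so the policy $\pi$ entering that round is $h_{F^\pi}$-optimal.

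For Algorithm 1, we first show that $F^{\pi_l}$ is diffuse for all large $l$. Suppose this fails along a subsequence. The policies $\pi_l$ are deterministic, and there are finitely many histories of each length. A further subsequence therefore converges, history by history, to a policy $\pi$.

Two policies that agree before time $n$ have returns that can be coupled within $\gamma^nB$, so their SRM values differ by at most $\gamma^nB$. By (a), $\pi$ is SRM-optimal, and hence $h_{F^\pi}$-optimal. Far along the subsequence, $\pi_l$ agrees with $\pi$ before time $T$. For every closed interval $I$ of length $\gamma^TB$, Theorem 5.2 then gives
$$\mathbb P^{\pi_l}(G\in I)\le\mathbb P^\pi(W_T\cap I\ne\emptyset)\le\zeta.$$
This is a contradiction.

By fact 2, for all large $l$ the first candidate $\pi_{k_l,h}$ is $h$-optimal and lies in $\Pi_T$. Its value belongs to $\mathcal V$ and, by Equation 7, is at least $\operatorname{SRM}(\pi_{l-1})$. These values converge to $\mathrm{OPT}$ within a finite set, so they eventually equal $\mathrm{OPT}$. ∎

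### D.3. Quasi-polynomial convergence: part (d)

Rescale so that $B=1$. Then $\Lambda\ge1$. Put $L=\lceil\log_2(8\phi(0)/\varepsilon)\rceil$ and $\delta=2^{-L}$. Implied constants depend only on $\gamma,\Delta,\Lambda,\nu$.

*Step 1: a nearly optimal policy with few singularities.* Choose $\pi'$ with $\operatorname{SRM}(\pi')\ge\mathrm{OPT}-\delta$. Let $\pi$ be optimal for $h(z)=h_{F^{\pi'}}(z)+\delta z$, and put $F=F^\pi$. Equation 2 gives
$$\operatorname{SRM}(\pi)\ge\mathbb E^\pi[h(G)]-\delta\ge\mathbb E^{\pi'}[h(G)]-\delta\ge\mathrm{OPT}-2\delta.$$
The slopes of $h$ lie in $[\delta,\phi(0)+\delta]$, so their ratio is at most $\delta^{-2}$. Theorem 5.1 applies with $|\mathcal K|=O(L)$.

*Step 2: derivative bounds.* Under (S1), $G^\circ(x)$ is the sum of its first reward and an independent variable. We can therefore take $M_j=\Lambda^j(j!)^\nu$.

Under (S2), condition on the state sequence of $\pi^\circ$. The terms $\gamma^tR_t$ are then independent. Their densities $p_t$ have supremum and total variation at most $\Lambda\gamma^{-t}$. The $j$-th distributional derivative of the conditional CDF is the convolution of $p_0$, the signed measures $dp_1,\dots,dp_{j-1}$, and the law of the remaining sum. It is bounded by $M_j=\Lambda^j\gamma^{-j(j-1)/2}$. Averaging preserves this bound. Since it holds for all $j$, each $F^\circ_x$ is smooth.

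Define
$$(D,\xi)=\Big(L,\ \frac\gamma{2\Lambda L^{\nu-1}}\Big)\ \text{ under (S1)},\qquad(D,\xi)=\Big(\lceil\sqrt L\rceil,\ \frac{\gamma^{1+D/2}\delta^{1/D}}\Lambda\Big)\ \text{ under (S2)}.$$
In both cases $\xi\le1$. Using $j!\le D^j$ in the first case and $j-1\le D$ in the second, we obtain
$$\frac{M_j(\xi/\gamma)^j}{j!}\le\delta^{j/D},\qquad1\le j\le D. \tag{9}$$

*Step 3: a geometric mesh.* Put $n_0=4|\mathcal K|/\xi$ and $N=\lceil\log_2(n_0/\delta)\rceil$. Call an interval $I$ *regular* if $|I|\le\xi\operatorname{dist}(I,\mathcal K)$. Starting from $[0,1)$, bisect every irregular interval, down to depth $N$.

At each depth, at most $|\mathcal K|(2/\xi+2)\le n_0$ dyadic intervals are irregular. The final partition therefore has at most $1+Nn_0$ pieces. Its irregular pieces have total length at most $n_02^{-N}\le\delta$.

On a regular piece $[a,a+\ell)$, take the Taylor polynomial of degree $D-1$ of $u\mapsto F(a+\ell u)$ at $u=0$. By Equations 4 and 9, its coefficients have absolute value at most $1$, and its error on $[0,1]$ is at most $\delta$. Round the coefficients to multiples of $\delta/D$, which adds an error of at most $\delta$. On irregular pieces use the zero polynomial.

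The resulting function $f$ satisfies $f\le F+2\delta$ everywhere and $f\ge F-2\delta$ on regular pieces. Since $F$ is a CDF, taking the running supremum and clipping preserve both inequalities. The seed $\hat F$ built from $f$ thus satisfies $\|F-\hat F\|_1\le3\delta$.

*Step 4: counting rounds.* Each endpoint takes $O(N)$ bits, and each coefficient takes $O(L)$ bits. The codeword of $f$ therefore has length $O(Nn_0(N+DL))$. In both cases $N=O(L)$.

- Under (S1), $n_0=O(L^\nu)$, and the length is $O(L^{\nu+3})$.
- Under (S2), $n_0=e^{O(\sqrt L)}$, and the length is $e^{O(\sqrt L)}$.

Let $n$ be the larger of this length and $\lceil L/\log_2(1/\gamma)\rceil$. The seed $\hat F$ occurs in some round $l<2^{n+1}$ with $\gamma^{k_l}=\gamma^n\le\delta$. Equation 8 gives
$$\mathrm{OPT}-\operatorname{SRM}(\pi_l)\le2\delta+3\omega\delta+\omega\delta\le6\phi(0)\delta\le\varepsilon.$$
By monotonicity, this bound holds in all later rounds. ∎

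## E. Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* If (Gap) fails, then $q^\pi(x,a)=v^\pi(x)$ for some deterministic stationary $\pi$ and some $a\ne\pi(x)$. This is an affine equation in $u$, in which $u(x,a)$ has coefficient one. There are finitely many such equations.

Now let the MDP be finite. In the equation for $\underline v$, select at each $x$ a maximizing action $a_x$ and a minimizing outcome, with unshifted reward $r_x$. Then
$$\underline v=(I-\gamma P)^{-1}\big(r_x+u(x,a_x)\big)_{x\in\mathcal X},$$
where $P$ is the deterministic transition matrix of the selection. An invertible matrix has distinct rows. For $x\ne x'$, the equality $\underline v(x)=\underline v(x')$ is therefore a non-trivial affine equation in $u$. There are finitely many selections, so $\underline v$ is injective outside finitely many hyperplanes.

By the independence of $R$ and $X'$, a pair with several outcomes has two outcomes that differ in only one coordinate. When $\underline v$ is injective, these give different values of $R+\gamma\underline v(X')$. ∎

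*Proof of Proposition 4.3.* Take $\phi(u)=2(1-u)$, so that $\operatorname{SRM}(F)=\int_0^B(1-F)^2$. Let $\gamma=1/101$ and $B=1.01$. Every action leads from $x_0$ to an absorbing state $x_1$.

In both states, action $a^\circ$ pays a reward with a fixed density made of two bumps. This density is symmetric about $\frac12$ and supported on $[0,0.01]\cup[0.99,1]$. Every other action pays a reward in $[0.3,0.4]$ at $x_0$, and zero at $x_1$. Thus (Gap) holds with $\Delta=0.1$, and (S1) holds with $\nu=2$.

At $x_1$, action $a^\circ$ is optimal for every utility, and all answers will use it. Starting with $a^\circ$ then gives an SRM of at most $0.02+0.99/4<0.27$. Any other first action gives at least $0.3$.

Fix an integer $d\ge3$ and $d+1$ distinct reward values in $[0.3,0.4]$. The corresponding return CDFs are distinct translates of one CDF. They are linearly independent, since their supports have distinct left endpoints. Their mixtures form a $d$-dimensional simplex in $L^2[0,B]$, and each mixture can be realized by one action.

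For small $\varepsilon$, this simplex contains $\Omega_d(\varepsilon^{-d/2})$ CDFs with pairwise squared distances at least $12\varepsilon$. By the pigeonhole principle, $M=\Omega_d(\varepsilon^{1-d/2})$ of them, say $F_1,\dots,F_M$, have SRM values in one interval $[v,v+\varepsilon]$ with $v\ge0.3$. For $i\ne j$,
$$\operatorname{SRM}\Big(\frac{F_i+F_j}2\Big)=\frac{\operatorname{SRM}(F_i)+\operatorname{SRM}(F_j)}2-\frac{\|F_i-F_j\|_2^2}4\le v-2\varepsilon.$$

Let the base MDP have $a^\circ$ and one action for each of these midpoints. Let MDP $i$ have one further action, realizing $F_i$. For a given $h$, at most one $F_i$ has strictly larger expected utility than every midpoint, since two distributions cannot both beat their own midpoint.

Answer the method as in the base MDP. After fewer than $M$ rounds, all answers are still valid in some MDP $i$. For $\varepsilon<0.01$, each answer has SRM at most $v-2\varepsilon$, whereas $\mathrm{OPT}\ge v$ in that MDP. At least $M$ rounds are therefore needed. Since $d$ is arbitrary and the constants of the class do not depend on it, no polynomial bound holds. ∎
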